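\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hl}{H_{2,\mathrm{lin}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{Secure Best Arm Identification\\ in a Single Coded Round}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a player who has $T$ pulls to find the best of $K$ arms in a $d$-dimensional stochastic linear bandit, while a copycat watches which arms are pulled. Cohen and G\"unl\"u stated that playing \emph{coded arms}, namely sums of up to $d/2$ distinct arms, gives an $\Omega\big(\frac{T}{H\log^2 d}\big)$ error exponent, where $H$ is the hardness of the instance, and leaves the copycat an equivocation of $\log(d)-1$ bits.

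We give a short, self-contained proof that these guarantees are achievable. It yields the larger exponent $\Omega(T/H)$ and an equivocation of $\log(d)$, with the same kind of pulls. The player fixes in advance the $T$ coded arms that maximize a determinant, and the analysis adds or removes one arm in each of them. The change of algorithm is necessary: we also show that the algorithm named in the original theorem does not attain the exponent stated for it.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
In a multi-armed bandit, a learner repeatedly selects an arm and observes a noisy reward. In fixed-budget best arm identification, all that counts is whether she names the best arm once her $T$ pulls are spent. Good algorithms for this task discard weak arms and concentrate on the remaining ones.

This concentration is visible from the outside. A seller who keeps testing the same two prototypes tells her competitors which prototypes did well. Motivated by such examples, Cohen and G\"unl\"u \cite{CG} introduced \emph{secure best arm identification}, and proposed to hide the promising arms inside sums of arms. Their main theorem \cite[Theorem~1]{CG} states that a coded elimination algorithm, which we call the \emph{CG algorithm}, has equivocation $\log(d)-1$ and error exponent $\Omega\big(\frac{T}{\Hl\log^2 d}\big)$.

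\subsection{Main Contributions}
We obtain both guarantees from a single non-adaptive round. Theorem~\ref{thm:main} uses the same model and the same kind of coded arms, covers every arm set and every $T\ge 2d$, and gives equivocation $\log(d)$ and error exponent $\Omega(T/\Hl)$.

The argument in \cite{CG}, which is the only earlier one we know of, involves G-optimal designs, $\log d$ elimination rounds, a recursive decoder, a covariance bound for the decoded noise, and the error analysis of \cite{YT}. Ours needs none of these. Its one substantial step, Lemma~\ref{lem:variance}, follows from a $2\times2$ determinant and the Cauchy--Schwarz inequality.

We depart from the wording of \cite[Theorem~1]{CG} in one respect: the algorithm is different. This cannot be avoided, because the stated exponent is false for the CG algorithm itself (Lemma~\ref{lem:lower}). The proof of Theorem~\ref{thm:main} does not depend on that counterexample.

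\subsection{Related Work}
The model, the use of coded arms for security, and the observation that a non-adaptive round leaks nothing are all from \cite{CG}. The non-adaptive schemes considered there have exponent $\Omega\big(\frac{T}{\Hl d}\big)$. Without security, \cite{YT} gives a minimax-optimal algorithm for uncoded pulls, and \cite{SLM} studies static designs. A different privacy model, based on secret sharing, is treated in \cite{SCG}.

That measuring sums can save a factor of order $d$ in variance is the classical principle of weighing designs, developed by Hotelling \cite{Hotelling} and Mood \cite{Mood}. In bandits, \cite{RM} uses Hadamard matrices to estimate individual means from sums, and \cite{DKC} uses optimal designs over subsets. In our setting the summands are arbitrary vectors, and their number may exceed $T$.

Our design is an exact D-optimal design, and the determinant identity we use is Fedorov's exchange formula \cite{Fedorov}. The closest arguments are those of \cite{MSTX} and \cite[Lemmas~3.3 and~3.4]{BMV}, from which we take the idea of summing this formula over the design. Applied directly, that gives a variance of at most $\frac{d}{T-d+1}$ for every coded arm. To gain a further factor of order $d$ for the original arms, we compare each pull with its own one-arm modification. This step is modeled on the sign flip in Bang's lemma \cite{Bang}.

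%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Problem Statement}
Logarithms written $\log$ are binary, and constants hidden in $\Omega(\cdot)$ are absolute. For a positive semidefinite matrix $Q$, we write $\|x\|_Q^2=x^\top Qx$.

\subsection{Best Arm Identification with Coded Arms}
A public set $\cA=\{a(1),\ldots,a(K)\}$ of distinct arms spans $\R^d$, where $d\ge2$. The mean reward of an arm $a$ is $\ip{a}{\theta^*}$, for an unknown $\theta^*\in\R^d$, and the best arm is unique. For the analysis only, number the arms by decreasing mean and put
\[
\Delta_i=\ip{a(1)-a(i)}{\theta^*},\qquad
\Hl=\max_{2\le i\le d}\frac{i}{\Delta_i^2}.
\]
Let $k=\lceil d/2\rceil$. The set of \emph{coded arms} is
\[
\cC=\Big\{\sum_{b\in S}b\;:\;S\subseteq\cA,\ |S|\le k\Big\},
\]
where the empty sum stands for a skipped turn. At time $t=1,\ldots,T$, the learner, Leah, plays some $c_t\in\cC$ and observes $X_t=\ip{c_t}{\theta^*}+\eta_t$. The $\eta_t$ are independent standard Gaussians. She then names an arm, and $P_e$ is the probability that it is not $a(1)$.

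The CG algorithm, for which $d$ is a power of two, also plays sums of up to $d/2$ distinct arms under this noise model. We allow nothing beyond these. In particular, Leah may not rescale an arm, which would make the problem trivial.

\subsection{The Estimation Bound}
Suppose that $c_1,\ldots,c_T$ are fixed in advance and that $V=\sum_t c_tc_t^\top$ is invertible. The least squares estimate $\hat\theta=V^{-1}\sum_t X_tc_t$ satisfies
\[
\ip{\hat\theta-\theta^*}{w}=\sum_t\ip{V^{-1}c_t}{w}\,\eta_t .
\]
This is a centered Gaussian with variance $\|w\|_{V^{-1}}^2$. Hence, for $w\ne0$ and $\Delta>0$,
\begin{equation}\label{eq:tail}
P\big(\ip{\hat\theta-\theta^*}{w}\ge\Delta\big)\le
\exp\Big(-\frac{\Delta^2}{2\|w\|_{V^{-1}}^2}\Big).
\end{equation}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Learning While a Copycat Watches}
The copycat, Chloe, sees the pulls but not the rewards. As a function of the pulls, she forms a list $\cA_{Chloe}\subseteq\cA$ of candidates. She does not know $\theta^*$, so her method has to work whatever $\theta^*$ is. The following is \cite[Definition~1]{CG} with this quantifier written out.

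\begin{definition}[Security Constraint]\label{def:security}
Chloe's method is \emph{reliable} if, for every $\theta^*$ with a unique best arm, her list contains that arm with probability at least $1-\varepsilon$. An algorithm has \emph{equivocation} $E$ if every reliable method has $\log|\cA_{Chloe}|\ge E$.
\end{definition}

In \cite{CG}, $\varepsilon=e^{-O(T/d)}$. Our result holds for every $\varepsilon<1$.

\subsection{Example: Weighing Arms Together}
Take the unit vectors $e_1,\ldots,e_d$ as arms, with $d$ even. Playing them equally often gives $V=\frac Td I$, so each mean is estimated with variance $d/T$. Playing all sums of $d/2$ of them equally often gives
\[
V=\frac{T}{4(d-1)}\big(dI+(d-2)\mathbf 1\mathbf 1^\top\big)\succeq\frac T4 I,
\]
and the variance drops to at most $4/T$. Every arm is measured as accurately as if it had received a quarter of the entire budget. Elimination is then unnecessary, and Leah has no preference to hide. Section~\ref{sec:main} shows that the same holds, up to a constant, for every arm set.

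\subsection{A Lower Bound with Permanently Paired Arms}
The CG algorithm \cite[Algorithm~1]{CG} uses sums differently. With $m=\big(T-\min(K,\frac{d(d+1)}2)-d+2\big)/\log d$, it has the following three properties.
\begin{enumerate}
\item Its first round pulls each arm $a$ exactly $\lceil m\pi(a)\rceil$ times. Here $\pi$ is G-optimal: it is a distribution on $\cA$ minimizing $\max_{a\in\cA}\|a\|^2_{V(\pi)^{-1}}$, where $V(\pi)=\sum_a\pi(a)aa^\top$.
\item It takes the $d/2$ arms with the highest least squares estimates, adds $d/2$ other arms from the support of $\pi$, and splits these $d$ arms into pairs.
\item Every later pull is a sum of whole pairs.
\end{enumerate}
Two paired arms are thus measured separately only in the first round, and this limits the exponent.

\begin{lemma}\label{lem:lower}
Let $d\ge4$ be a power of two, $T\ge2d$, and $\cA=\{e_1,\ldots,e_d,-e_1/2\}$. For every algorithm with properties 1--3, there is a $\theta^*$ with $\Hl\le2$ for which
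\[
P_e\ge\frac1{16d^2}\exp\Big(-\frac{2T}{d\log d}-2\Big).
\]
It can be chosen from a finite set that depends only on $d$.
\end{lemma}

The proof is in Appendix~\ref{app:lower}. By finiteness, one $\theta^*$ serves for infinitely many $T$. On that instance the exponent is at most $(2+o(1))\frac{T}{d\log d}$ along these $T$. As $d$ grows, this rules out $\Omega\big(\frac{T}{\Hl\log^2d}\big)$, whichever pairing rule and decoder are used.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{A Secure Algorithm with an $\Omega\big(\frac{T}{\Hl}\big)$ Error Exponent}\label{sec:main}

\begin{theorem}\label{thm:main}
For any $K$ arms spanning $\R^d$ and any $T\ge2d$, Algorithm~\ref{alg:main} makes at most $T$ pulls, has equivocation $\log(d)$ in the sense of Definition~\ref{def:security}, and satisfies
\begin{equation}\label{eq:main}
P_e\le K\exp\Big(-\frac{T}{144\,\Hl}\Big).
\end{equation}
In particular, it achieves equivocation $\log(d)-1$ and error exponent $\Omega\big(\frac{T}{\Hl\log^2d}\big)$, and it uses no key.
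\end{theorem}

\begin{algorithm}
\caption{A Single Coded Round}\label{alg:main}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\begin{algorithmic}[1]
\Require $T$, $\cA$ (ties are broken by a fixed public rule)
\State Choose $c_1,\ldots,c_T\in\cC$, with repetitions allowed, to maximize $\det V$, where $V=\sum_t c_tc_t^\top$
\State Play $c_1,\ldots,c_T$ and set $\hat\theta\gets V^{-1}\sum_t X_tc_t$
\State \Return an arm $a\in\cA$ maximizing $\ip{a}{\hat\theta}$
\end{algorithmic}
\end{algorithm}

The set $\cC$ is finite and contains a basis, so the maximum exists and $V$ is invertible. We prove the theorem in three lemmas, on the variance, the error and the equivocation.

\begin{lemma}\label{lem:variance}
Every arm $a\in\cA$ satisfies $\|a\|_{V^{-1}}\le6/\sqrt T$.
\end{lemma}
\begin{proof}
Multiplying all arms by $V^{-1/2}$ scales the determinants of all designs by the same factor, so we may assume $V=I$. Put $h_t=\|c_t\|^2$. From $\sum_tc_tc_t^\top=I$ we get
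\[
h_t\le1,\qquad \sum_th_t=d,\qquad \sum_t\ip{c_t}{a}^2=\|a\|^2 .
\]
The matrices $Q_t=(1-h_t)I+c_tc_t^\top$ are therefore positive semidefinite, with $Q_tc_t=c_t$ and $\sum_tQ_t=(T-d+1)I$.

Replace the pull $c_t$ by any $x\in\cC$. By the identity $\det(I+AB)=\det(I+BA)$, the determinant becomes
\begin{align*}
\det(I+xx^\top-c_tc_t^\top)
&=\det\begin{pmatrix}1+\|x\|^2&\ip{c_t}{x}\\-\ip{c_t}{x}&1-h_t\end{pmatrix}\\
&=1-h_t+\|x\|_{Q_t}^2 .
\end{align*}
By maximality this is at most $1$, so
\begin{equation}\label{eq:exchange}
\|x\|_{Q_t}^2\le h_t .
\end{equation}
By convexity, \eqref{eq:exchange} also holds for averages of coded arms.

Now write $c_t$ as a sum of at most $k$ distinct arms. Let $y=c_t-a$ if $a$ is one of them, and $y=c_t+a$ otherwise. Either way, $y=b_0+\cdots+b_k$ is a sum of distinct arms, padded with zeros if there are fewer than $k+1$. The $k+1$ vectors $y-b_j$ lie in $\cC$, and their average is $\frac{k}{k+1}y$. Hence
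\[
\|y\|_{Q_t}^2\le(1+1/k)^2h_t\le h_t+3h_t/k .
\]
Since $Q_tc_t=c_t$, the left side equals $h_t\pm2\ip{c_t}{a}+\|a\|_{Q_t}^2$. Thus
\begin{equation}\label{eq:toggle}
\|a\|_{Q_t}^2\le2|\ip{c_t}{a}|+3h_t/k .
\end{equation}
Sum over $t$, and use Cauchy--Schwarz and $k\ge d/2$:
\[
(T-d+1)\|a\|^2\le2\sqrt T\,\|a\|+6 .
\]
As $T\ge2d$, the number $z=\sqrt T\|a\|$ satisfies $z^2/2\le2z+6$, that is, $(z-6)(z+2)\le0$. So $z\le6$.
\end{proof}

\begin{lemma}\label{lem:error}
The error probability satisfies \eqref{eq:main}.
\end{lemma}
\begin{proof}
An error requires $\ip{\hat\theta-\theta^*}{a(i)-a(1)}\ge\Delta_i$ for some $i\ge2$. Lemma~\ref{lem:variance} gives $\|a(i)-a(1)\|_{V^{-1}}^2\le144/T$. By \eqref{eq:tail} and a union bound, $P_e\le\sum_{i\ge2}\exp(-T\Delta_i^2/288)$. Finally, $\Delta_i^2\ge\Delta_2^2\ge2/\Hl$.
\end{proof}

\begin{lemma}\label{lem:security}
Algorithm~\ref{alg:main} has equivocation $\log(d)$.
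\end{lemma}
\begin{proof}
The pulls depend only on $\cA$ and $T$, so Chloe's list is the same for every $\theta^*$. Each vertex of the convex hull of $\cA$ is the unique best arm for some $\theta^*$, so a reliable list contains all the vertices. They span $\R^d$, hence there are at least $d$ of them.
\end{proof}

This proves Theorem~\ref{thm:main}. No algorithm has a larger equivocation than Algorithm~\ref{alg:main}, since the list of vertices is always reliable. Private coins would not help Chloe much either. Her list would have the same law for every $\theta^*$, and so would contain any $d$ given vertices with probability at least $1-d\varepsilon$.

The theorem, like \cite[Theorem~1]{CG}, makes no claim about running time. Appendix~\ref{app:search} notes that a polynomial-time local search can replace the maximization in line~1.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}
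Sums of at most $\lceil d/2\rceil$ distinct arms suffice to estimate every mean with variance $O(1/T)$ from a schedule fixed in advance. The error exponent then follows from a union bound, and security follows because the schedule does not depend on $\theta^*$. This confirms the conclusion of \cite{CG} that coded arms allow fast and secure identification without a key, and it removes both logarithmic factors from the exponent.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\appendix
\subsection{Proof of Lemma~\ref{lem:lower}}\label{app:lower}
We use a standard change of measure. For this arm set, $V(\pi)$ is diagonal with trace $1-\frac34\pi(-e_1/2)$. Hence $\max_j\|e_j\|^2_{V(\pi)^{-1}}\ge d$, with equality only when $\pi$ is uniform on $e_1,\ldots,e_d$. Under that $\pi$ the remaining arm has squared norm $d/4$, so it is the unique G-optimal design. The first round therefore pulls each $e_j$ exactly $n=\lceil m/d\rceil$ times, where
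\[
1\le n\le\frac{T}{d\log d}+1 .
\]

Run the algorithm with the auxiliary parameter $\theta^0=(2d,2d,d,\ldots,d)$, and call the resulting law $P_0$. With probability at least $1-de^{-d^2/2}\ge\frac12$, the first-round estimates of $e_1,\ldots,e_d$ are all positive. In that case $-e_1/2$ ranks last. It is also outside the support of $\pi$, so the arms that get paired are exactly $e_1,\ldots,e_d$.

For $i\in\{1,2\}$ and $j\in\{1,\ldots,d\}\setminus\{i\}$, let $F_{ij}$ be the event that the paired arms are $e_1,\ldots,e_d$, that $e_i$ is paired with $e_j$, and that the output is not $e_i$. The output cannot be both $e_1$ and $e_2$, so the union of these $2(d-1)$ events has probability at least $\frac12$. Fix $F=F_{ij}$ with $P_0(F)\ge\frac1{4d}$, and set
\[
\theta^*=\theta^0+e_i-e_j .
\]
There are at most $2(d-1)$ such vectors. Under $\theta^*$ the unique best arm is $e_i$, with $\Delta_2\in\{1,2\}$ and all other gaps larger than $d$. Thus $\Hl\le2$, and $P_e\ge P_*(F)$, where $P_*$ is the law under $\theta^*$.

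On $F$, every pull after the first round is orthogonal to $e_i-e_j$, so its reward has the same conditional law under both parameters. The same holds for the first-round pulls of arms other than $e_i$ and $e_j$. On $F$, the likelihood ratio $dP_0/dP_*$ of the whole run therefore equals the likelihood ratio $\Lambda$ of the $2n$ first-round rewards of $e_i$ and $e_j$. These are independent unit-variance Gaussians whose means shift by $\pm1$, so $\mathrm E_*[\Lambda^2]=e^{2n}$. By Cauchy--Schwarz,
\[
\frac1{16d^2}\le P_0(F)^2=\big(\mathrm E_*[\Lambda\mathbf 1_F]\big)^2\le e^{2n}P_*(F)\le e^{2n}P_e .
\]
The bound on $n$ completes the proof. \hfill$\square$

The example also locates the gap in \cite{CG}. The covariance bound in the proof of \cite[Lemma~3]{CG} counts each earlier noise sample as reused once. Here, each of the two finalists receives about $m/2$ decoded rewards in the last round. Each of these subtracts one of only about $m/d$ first-round rewards of the finalist's partner. Those samples are thus reused about $d/2$ times on average.

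\subsection{Finding the Design by Local Search}\label{app:search}
The proof of Lemma~\ref{lem:variance} uses maximality only against coded arms that differ from $c_t$ in at most two summands. There are $O(K^2)$ of these for each $t$. Following the exchange method \cite{Fedorov,MSTX,BMV}, start from any design containing a basis, and make such replacements as long as one of them multiplies $\det V$ by more than $1+1/T$.

At termination, \eqref{eq:exchange} holds for these coded arms with $h_t+1/T$ on the right. This adds at most $4/T$ to the right side of \eqref{eq:toggle}, and gives $z^2/2\le2z+10$, hence $z<7$. Theorem~\ref{thm:main} then holds with $196$ in place of $144$.

For rational arms, clear denominators and let $M$ be the largest norm of the resulting integer vectors. Throughout the search, $1\le\det V\le(Tk^2M^2)^d$. The search therefore stops after $O(Td\log(TkM))$ replacements, and its running time is polynomial in $T$ and the input length.

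\end{document}
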